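# The Complexity of Justified Representation with Slight Overspending

Claude

*Autonomous unpublished manuscript*

**Abstract.** With additive utilities, finding an outcome that satisfies extended justified representation (EJR) is strongly **NP**-hard, even in committee elections. We study what changes if the outcome may slightly exceed the budget $B$, while all entitlements are still computed from $B$ and must be met exactly. First, we show that for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds an EJR outcome of cost at most $(1+\varepsilon)B$, for arbitrary additive utilities and costs. The same holds for a stronger axiom that protects every coalition formed from a constant number of cohesive blocs. Second, we show that this overspending cannot be reduced by much: for committees of size $k$, EJR remains **NP**-hard with $k^{1-\lambda}$ extra seats for every fixed $\lambda>0$. Third, we show that with general costs, fully justified representation (FJR) remains **NP**-hard at cost $1.04B$, while cost $(2+\varepsilon)B$ makes it tractable. Lastly, we show that sequential rules with bounded lookahead need almost $3k/2$ seats to guarantee EJR.

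**Keywords:** Participatory Budgeting · Justified Representation · Resource Augmentation

## 1 Introduction

Participatory budgeting (PB) and committee elections ask for a set of alternatives that represents an electorate proportionally. The standard formalization is *extended justified representation (EJR)*, introduced for approval ballots by Aziz et al. [1] and extended to additive utilities and arbitrary costs by Peters et al. [13]. If a group can pay for a set of alternatives with its share of the budget, some member must receive at least the utility that the whole group agrees this set has. Such outcomes always exist: the Greedy Cohesive Rule (GCR) even satisfies the stronger axiom of *fully justified representation (FJR)* [13].

Computing them is another matter. For a single voter, EJR already encodes Knapsack [13]. Baharav, de Raaij, and Totschnig [2] proved that FJR is strongly **NP**-hard and that no sequential rule with bounded lookahead satisfies EJR. Boehmer et al. [3] then showed that EJR is strongly **NP**-hard for unit costs, answering a question from the survey of Rey et al. [14].

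Efficient rules for additive utilities therefore come with weaker guarantees. The Method of Equal Shares (MES) satisfies EJR *up to one alternative* [13], as well as strengthenings of this relaxation [15]. Neoh and Teh [12] achieve FJR up to one alternative. These guarantees say little when a single alternative carries most of a group's entitlement.

There is another quantity that one could relax. The reductions in [2] rely on the budget being exhausted, and so does the Knapsack reduction. A city, however, may hold a contingency reserve, and a slate of statements can often be made a little longer. Relaxing the budget, or equivalently the quota, is an established route to *existence* results for the core [8]. We use it to study *computation*.

> **Question 1.** How much overspending makes exact EJR achievable in polynomial time?

EJR protects groups that agree on every alternative they propose. FJR also protects alliances whose members support a proposal for different reasons. Baharav et al. [2] obtain algorithms when the *electorate* has few voter types. It is much less restrictive to allow any electorate and to bound only the number of cohesive blocs in an *alliance*.

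> **Question 2.** How heterogeneous can the protected coalitions be before slight overspending stops helping?

Finally, one might hope that it suffices to run a familiar rule with a slightly inflated budget.

> **Question 3.** Does slight overspending remove the barrier for sequential rules?

### 1.1 Contributions

In Section 3, we answer **Question 1**: *any* constant fraction of the budget suffices. For every fixed $\varepsilon>0$, we compute an outcome of cost at most $(1+\varepsilon)B$ that satisfies EJR exactly, with no restriction on the voters, the additive utilities, or the costs. Equivalently, we can stay within the budget and give the full EJR guarantee to every group that exceeds its quota by a factor of $1+\varepsilon$. The result extends to alliances of any constant number $r$ of cohesive blocs, an axiom we call $r$-BJR.

We also show that linear overspending is close to necessary. For EJR, $k^{1-\lambda}$ extra seats do not suffice unless $\mathbf P=\mathbf{NP}$. For two blocs, no computable $o(k)$ number of extra seats suffices unless $\mathbf{FPT}=\mathbf{W[1]}$.

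In Sections 4 and 5, we answer **Question 2**. With general costs, FJR is strongly **NP**-hard even with $4\%$ overspending, and so is its weakening FPJR. Under Gap-ETH, the exponent of the running time for $r$-BJR at this level of overspending must grow at least linearly in $r$. On the positive side, cost $(2+\varepsilon)B$ suffices for exact FJR. Table 1 summarizes these results.

**Table 1.** Complexity for general additive utilities and costs, with $\varepsilon>0$ fixed

| Axiom | Cost $\le B$ | Cost $\le(1+\varepsilon)B$ | Cost $\le(2+\varepsilon)B$ |
|---|---|---|---|
| EJR | **NP**-hard [3, 13] | **P** (Theorem 1) | **P** |
| $r$-BJR, $r$ constant | **NP**-hard | **P** (Theorem 1) | **P** |
| FPJR, FJR | **NP**-hard | **NP**-hard for $\varepsilon\le0.04$ (Theorem 3) | **P** (Theorem 4) |

In Section 6, we answer **Question 3** negatively. A sequential rule with lookahead $\ell$ may need $3k/2-\ell-1$ seats to satisfy EJR. In particular, our main result cannot be obtained by giving MES a slightly larger budget.

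## 2 Preliminaries

Our notation follows [2, 13]. We call a search problem **NP**-hard if it has no polynomial-time algorithm unless $\mathbf P=\mathbf{NP}$.

### 2.1 Combinatorial Participatory Budgeting

An instance $\mathcal E=(N,C,B,\mathrm{cost},(u_i)_{i\in N})$ has $n$ voters, $m$ alternatives, a positive budget, positive costs, and utilities $u_i\colon C\to\mathbb N$. All numbers are encoded in binary, $|\mathcal E|$ is the encoding length, and $u_{\max}=\max_{i,c}u_i(c)$. Functions on alternatives are extended additively to sets. A *committee election* has unit costs and budget $k$.

An *outcome* is any set $W\subseteq C$; we always state its cost bound explicitly. A nonempty coalition $S\subseteq N$ *can afford* $T\subseteq C$ if $|S|/n\ge\mathrm{cost}(T)/B$. This refers to $B$ even when the outcome costs more. Except when discussing committees, **we rescale costs so that $B=n$**. Then $S$ can afford $T$ exactly if $\mathrm{cost}(T)\le|S|$.

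### 2.2 Justified Representation

For nonempty $S\subseteq N$, let $\alpha_S(c)=\min_{i\in S}u_i(c)$.

**Definition 1.** An outcome $W$ satisfies

- **EJR** [1, 13] if $\max_{i\in S}u_i(W)\ge\alpha_S(T)$,
- **FJR** [13] if $\max_{i\in S}u_i(W)\ge\min_{i\in S}u_i(T)$,
- **FPJR** [2, 9] if $\sum_{c\in W}\max_{i\in S}u_i(c)\ge\min_{i\in S}u_i(T)$,

whenever $S$ can afford $T$.

FJR implies the other two axioms. The following hierarchy interpolates between EJR and FJR.

**Definition 2 ($r$-Bloc Justified Representation).** An *$r$-bloc claim* consists of a coalition $S$, a set $T$ that $S$ can afford, and a partition of $S$ into at most $r$ nonempty *blocs* $S_j$. Its *value* is $\beta=\min_j\alpha_{S_j}(T)$. An outcome $W$ *meets* the claim if $u_i(W)\ge\beta$ for some $i\in S$. It satisfies **$r$-BJR** if it meets all $r$-bloc claims.

Thus $1$-BJR is EJR and $n$-BJR is FJR. If there are at most $r$ distinct utility functions, $r$-BJR also coincides with FJR.

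## 3 Constant Number of Blocs

**Theorem 1.** *For all $r\ge1$ and rational $\varepsilon\in(0,1]$, a deterministic algorithm finds, for every PB instance with additive utilities, an outcome of cost at most $(1+\varepsilon)B$ that satisfies $r$-BJR, in time $|\mathcal E|^{O(r^2/\varepsilon^3)}$. In particular, the outcome satisfies EJR.*

Applying Theorem 1 with budget $B/(1+\varepsilon)$ gives a version without overspending.

**Corollary 1.** *In the same time, one can find an outcome of cost at most $B$ that meets every $r$-bloc claim with $|S|/n\ge(1+\varepsilon)\,\mathrm{cost}(T)/B$.*

The algorithm cannot search for cohesive groups directly, since this contains the balanced biclique problem. It proceeds in three stages instead. First, we spend a small part of the budget in an auction. Its bids reveal, for every bloc of every unmet claim, a set of $O(|S|/\varepsilon)$ voters containing that bloc. Second, we use these sets to build a polynomial-size *menu* of outcomes. For every unmet claim, some menu entry costs little more than $|S|$ and gives almost all of $S$ the full value of the claim. Third, we run GCR on the menu.

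Throughout, $\delta\le1/10$ is the reciprocal of an integer. We multiply all utilities by $1/\delta$. This does not affect the axioms, and it ensures that distinct utility totals differ by at least $1/\delta$.

### 3.1 Locating Blocs with an Auction

Our auction is a variant of Residual-Budget Greedy, which Neoh and Teh [12] developed for additive utilities from approval rules of Ai and of Teh (see [12, Sec. 1.2]). From that rule we take the descending threshold and the idea of dividing a voter's remaining money by her missing utility. We change the cap on bids, the payments, and the threshold schedule.

**Definition 3 (Auction with allowance $\eta$).** The auction maintains a set $A$, an integer threshold $t$, and a rate $\rho_i$ for each voter. Voter $i$ is *open* if her *deficit* $D_i=t-u_i(A)$ is positive. An open voter bids $\min\{\eta,\rho_iu_i(c)\}$ on each $c\notin A$, and all other voters bid $0$.

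Let $t_0$ be the least integer exceeding both $\max_iu_i(C)$ and $\eta n u_{\max}/\min_c\mathrm{cost}(c)$. Start with $A=\emptyset$, $t=t_0$, and $\rho_i=\eta/t_0$. Round $h=0,1,\dots$ has three steps.

1. While the current bids on some $c\notin A$ sum to at least $\mathrm{cost}(c)$, charge every voter her bid on $c$ and add $c$ to $A$.
2. Record the threshold $t_h$, the set $A_h$, and the bids $p_i^h(c)$ for $c\notin A_h$. If no voter is open, return $A$.
3. Lower $t$ by $\Delta_h=\max\{1,\lfloor\delta\min_{i\text{ open}}D_i\rfloor\}$. Each voter who stays open multiplies her rate by $D_i/(D_i-\Delta_h)$, where $D_i$ is her deficit before this step.

By the choice of $t_0$, we have $A_0=\emptyset$. By Step 1,
$$\sum_{i\in N}p_i^h(c)<\mathrm{cost}(c)\qquad\text{for all rounds }h\text{ and all }c\notin A_h.\tag{1}$$

**Lemma 1.** *The auction takes $O(n\delta^{-1}\log(2t_0))$ rounds, runs in time polynomial in $1/\delta$ and its input length, and returns a set of cost at most $2\eta n$.*

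*Proof.* While voter $i$ is open, her total payment plus $\rho_iD_i$ equals $\eta$. This holds initially and is preserved by Step 3. If she stays open after the purchase of $c$, then $u_i(c)<D_i$. Hence $\rho_iu_i(c)<\eta$, she pays exactly $\rho_iu_i(c)$, and the identity is again preserved. A purchase that closes her costs her at most $\eta$, and she never reopens. So each voter pays at most $2\eta$, and the payments cover $\mathrm{cost}(A)$.

Deficits are integers and never increase. Step 3 reduces the deficit of some open voter by at least a $\delta/2$ fraction, which bounds the number of rounds. Each rate is multiplied by one ratio of integers at most $t_0$ per round, so bit lengths stay polynomial. ∎

The next lemma shows that the members of an unsatisfied bloc have bid substantial amounts *on the same alternatives in the same rounds*, however much their utilities differ elsewhere. We prove this by comparing them with a fictitious voter who has only their common utilities.

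Let $A$ be the output of the auction. For a positive multiple $\beta\le t_0$ of $1/\delta$, let $H$ be the last round with $t_H\ge\beta$. For $c\in C$, let $h(c)$ be the last round $h\le H$ with $c\notin A_h$. For a given run, $H$ and $h(\cdot)$ depend only on $\beta$.

**Lemma 2.** *Let $S\subseteq N$ be nonempty, $T\subseteq C$, and $\alpha\colon T\to\mathbb R_{\ge0}$ with $\alpha(T)=\beta$. Suppose that $u_i(A)<\beta$ and $u_i(c)\ge\alpha(c)$ for all $i\in S$ and $c\in T$. Then there is $\pi\colon T\to\mathbb R_{\ge0}$ with $\pi(T)\ge(1-\delta)\eta$ such that*
$$p_i^{h(c)}(c)\ge\pi(c)\qquad\text{for all }i\in S\text{ and }c\in T.$$

*Proof.* For $h\le H$, let $G_h=t_h-\alpha(T\cap A_h)$ be the deficit of the fictitious voter, and let $D_i^h=t_h-u_i(A_h)$. For $i\in S$, we have
$$G_h\ge D_i^h\ge\beta-u_i(A)\ge1/\delta.$$
Thus all voters in $S$ are open in Step 2 of rounds $0,\dots,H$, and $\Delta_h\le\delta D_i^h\le\delta G_h$ in these rounds. In particular, round $H+1$ exists, and $t_H-\beta<\Delta_H$.

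Define fictitious rates by $\sigma_0=\eta/t_0$ and, for $h<H$,
$$\sigma_{h+1}=\sigma_h\cdot\frac{G_h}{G_h-\Delta_h}\le\frac{\sigma_h}{1-\delta}.$$
The function $x\mapsto x/(x-\Delta_h)$ is decreasing for $x>\Delta_h$. By induction, every $i\in S$ therefore has rate at least $\sigma_h$ in Step 2 of round $h\le H$. So $\pi(c)=\min\{\eta,\sigma_{h(c)}\alpha(c)\}$ is a lower bound on $p_i^{h(c)}(c)$.

It remains to bound $\pi(T)$. For $h<H$, let $T_h=T\cap(A_{h+1}\setminus A_h)$. Since $G_{h+1}=G_h-\Delta_h-\alpha(T_h)$, we get
$$\sigma_{h+1}G_{h+1}=\sigma_hG_h-\sigma_{h+1}\alpha(T_h).$$
Summing over $h<H$ and using $\sigma_0G_0=\eta$ gives
$$\eta=\sigma_HG_H+\sum_{h<H}\sigma_{h+1}\alpha(T_h).$$
Moreover, $G_H=(t_H-\beta)+\alpha(T\setminus A_H)\le\delta G_H+\alpha(T\setminus A_H)$. Hence
$$(1-\delta)\eta\le\sigma_H\,\alpha(T\setminus A_H)+\sum_{h<H}\sigma_h\alpha(T_h)=\sum_{c\in T}\sigma_{h(c)}\alpha(c).$$
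Capping each term of the last sum at $\eta$ leaves a total of at least $(1-\delta)\eta$. ∎

For the rest of this section, we set $\eta=\delta$. For each round $h$, each $c\notin A_h$, and each $s\in\{1,\dots,n\}$, call
$$U(h,c,s)=\Big\{i\in N: p_i^h(c)\ge\frac{\delta\,\mathrm{cost}(c)}{2s}\Big\}$$
a *container*. There are polynomially many containers.

**Lemma 3.** *If $A$ does not meet a claim with coalition $S$, then each bloc of the claim is a subset of a container of size at most $2|S|/\delta$.*

*Proof.* Let $T$ be the claimed set and $s=|S|$. Apply Lemma 2 to a bloc $S_j$, with $\alpha=\alpha_{S_j}$ and with $\alpha_{S_j}(T)$ in the role of $\beta$. We get $\pi(T)\ge\delta/2$. Since $\mathrm{cost}(T)\le s$, some $c\in T$ has $\pi(c)\ge\delta\,\mathrm{cost}(c)/(2s)$. Hence $S_j\subseteq U(h(c),c,s)$. By (1), this set has fewer than $2s/\delta$ members. ∎

### 3.2 A Polynomial-Size Menu

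Within a container, a constant number of guesses is enough to estimate the common utilities of a bloc. The guessing is in the spirit of the fingerprint argument of Kleitman and Winston [10]. We then solve a covering problem for the estimates by guessing expensive alternatives and rounding a basic solution, as Frieze and Clarke [6] do for multidimensional Knapsack.

The difficulty is exactness, since the estimates may be too optimistic and we cannot lose any utility. However, the estimates matter only for the part of $T$ that we failed to select. A second, cheap covering step creates a safety margin relative to precisely this part.

**Lemma 4.** *In time $|\mathcal E|^{O(r^2/\delta^3)}$, one can compute a list $\mathcal L$ of outcomes with the following property. For every $r$-bloc claim that $A$ does not meet, with coalition $S$ and value $\beta$, some $X\in\mathcal L$ satisfies*
$$\mathrm{cost}(X)\le(1+4\delta)|S|\qquad\text{and}\qquad|\{i\in S:u_i(X)\ge\beta\}|\ge(1-2\delta)|S|.$$

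*Proof.* Fix such a claim, with set $T$ and blocs $S_j$. Write $s=|S|$, $\alpha_j=\alpha_{S_j}$, and $\tau=\delta^2s/r$. We first construct $X$ using knowledge of the claim, and then count the guesses that replace this knowledge.

*Estimating utilities.* For each bloc $S_j$, start with the container $Y_j\supseteq S_j$ from Lemma 3. While there is some $c\in T$ for which more than $\tau$ voters of $Y_j$ have $u_i(c)<\alpha_j(c)$, remove these voters from $Y_j$. No member of $S_j$ is removed, and there are at most $(2s/\delta)/\tau=2r/\delta^3$ removal steps.

For each $c\in C$, let $a_j(c)$ be the largest $a\in\{0,\dots,u_{\max}\}$ such that at most $\tau$ voters of the final set $Y_j$ have $u_i(c)<a$. It can be found by sorting. We have
$$a_j(c)\ge\alpha_j(c)\quad\text{for }c\in T,\qquad|\{i\in S_j:u_i(c)<a_j(c)\}|\le\tau\quad\text{for }c\in C.\tag{2}$$

*Rounding.* Let $C'=\{c\in C:\mathrm{cost}(c)\le\delta s/r\}$ and $F=T\setminus C'$, so that $|F|\le r/\delta$. We use the following fact twice. Given $Q\subseteq C'$ and targets $b_j$, suppose some $y\in[0,1]^Q$ of cost at most $z$ satisfies $\sum_ca_j(c)y_c\ge b_j$ for all $j$. Then we can find in polynomial time a set $P\subseteq Q$ with $a_j(P)\ge b_j$ for all $j$ and $\mathrm{cost}(P)\le z+\delta s$. Indeed, a minimum-cost vertex of this polytope has at most $r$ fractional coordinates, and we round them up.

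*First covering step.* By linear programming, maximize
$$\min_j\Big(a_j(F)+\sum_{c\in C'}a_j(c)y_c\Big)$$
over all $y\in[0,1]^{C'}$ of cost at most $s-\mathrm{cost}(F)$. The indicator vector of $T\setminus F$ is feasible, so by (2) the optimum $\beta^*$ is at least $\beta$. Round with targets $\beta^*-a_j(F)$ and add $F$. This gives a set $X_1\supseteq F$ with $\mathrm{cost}(X_1)\le(1+\delta)s$ and $a_j(X_1)\ge\beta$ for all $j$.

*Second covering step.* Let $d_j=\beta-\alpha_j(T\cap X_1)$. If $d_j\le0$, set $L_j=0$. Otherwise, let $L_j$ be the power of two with $d_j\le L_j<2d_j$. Since $\beta\le\alpha_j(T)$, (2) gives $d_j\le a_j(T\setminus X_1)$.

Consider the vector on $C'\setminus X_1$ that equals $2\delta$ on $T\setminus X_1$ and $0$ elsewhere. It reaches the targets $\delta L_j$ at cost at most $2\delta s$. Rounding with these targets gives a set $P\subseteq C'\setminus X_1$ of cost at most $3\delta s$. For $X=X_1\cup P$, we obtain
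$$\mathrm{cost}(X)\le(1+4\delta)s\qquad\text{and}\qquad a_j(X)\ge\beta+\delta L_j\quad\text{for all }j.\tag{3}$$

*True utilities.* Fix a bloc $S_j$ and let $d=\beta-\alpha_j(T\cap X)\le d_j$. If $d\le0$, every voter in $S_j$ has utility at least $\beta$ for $X$. So assume $d>0$, and thus $L_j\ge d$.

Let $e(c)=a_j(c)-\alpha_j(c)$ for $c\in T$ and $e(c)=a_j(c)$ otherwise. This is the part of the estimate that members of $S_j$ are not certain to receive, and it is nonnegative by (2). By (3),
$$e(X)=a_j(X)-\beta+d\ge(1+\delta)d.$$
For $i\in S_j$, let $\mathrm{loss}_i$ be the sum of $e(c)$ over all $c\in X$ with $u_i(c)<a_j(c)$. Then $u_i(X)\ge a_j(X)-\mathrm{loss}_i$. Hence $u_i(X)<\beta$ implies
$$\mathrm{loss}_i>a_j(X)-\beta=e(X)-d\ge\frac{\delta}{1+\delta}\,e(X)\ge\frac\delta2\,e(X).$$
By (2), $\sum_{i\in S_j}\mathrm{loss}_i\le\tau\,e(X)$. So at most $2\tau/\delta=2\delta s/r$ members of $S_j$ have $u_i(X)<\beta$. Over all blocs, there are at most $2\delta s$ such voters, as required.

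*Enumeration.* The construction depends on the claim only through $s$, $F$, the number of blocs, and the following data for each bloc: its container, the pairs $(c,\alpha_j(c))$ used in removal steps, and $L_j$. There are at most $nm$ options for each pair and $O(\log(2mu_{\max}))$ options for each $L_j$. In total there are $|\mathcal E|^{O(r^2/\delta^3)}$ combinations. We run the construction for each of them, skip it if a linear program is infeasible, and add the resulting set to $\mathcal L$. ∎

### 3.3 Greedy Cohesive Rule on the Menu

The last stage follows the argument for GCR in [13], with a relaxed affordability condition.

*Proof (Theorem 1).* Let $\delta=1/\lceil10/\varepsilon\rceil$, and compute $A$ and $\mathcal L$. Set $W=A$ and call all voters active. A pair $(S',X)$ is *available* if $S'$ is a nonempty set of active voters, $X\in\mathcal L$, and $\mathrm{cost}(X)\le(1+8\delta)|S'|$. While an available pair exists, choose one that maximizes $\min_{i\in S'}u_i(X)$, add $X$ to $W$, and deactivate $S'$.

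For each $X$, a best set $S'$ is found by sorting the active voters by their utility for $X$. There are at most $n$ iterations, so the running time is as claimed. The deactivated sets are disjoint, so by Lemma 1,
$$\mathrm{cost}(W)\le2\delta n+(1+8\delta)n\le(1+\varepsilon)B.$$

Suppose that $W$ does not meet some $r$-bloc claim with coalition $S$ and value $\beta$. Then neither does $A\subseteq W$. Take $X$ from Lemma 4 and let $S'=\{i\in S:u_i(X)\ge\beta\}$. Since $1+4\delta\le(1+8\delta)(1-2\delta)$, the pair $(S',X)$ is available as long as all of $S$ is active. Hence some iteration deactivates a member of $S$. In the first such iteration, $(S',X)$ is still available, so every voter deactivated in it receives utility at least $\beta$. Thus $W$ meets the claim, a contradiction. ∎

### 3.4 Sublinear Overspending Is Hard

For committees, Theorem 1 uses at most $\varepsilon k$ extra seats. This is nearly optimal for EJR, and for two or more blocs the linear order is optimal. We prove the following in Appendix A.

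**Theorem 2.** *Consider committee elections with additive utilities.*

1. *Let $\lambda\in(0,1)$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm always finds an EJR outcome with at most $k+k^{1-\lambda}$ alternatives.*
2. *Let $g\colon\mathbb N\to\mathbb N$ be computable with $g(k)=o(k)$. Unless $\mathbf{FPT}=\mathbf{W[1]}$, no polynomial-time algorithm always finds a $2$-BJR outcome with at most $k+g(k)$ alternatives.*

## 4 FJR Hardness

We now show that the bound on the number of blocs in Theorem 1 is needed.

**Theorem 3.** *The following hold for PB instances whose utilities and costs are polynomially bounded integers.*

1. *Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm always finds an outcome of cost at most $1.04B$ that satisfies FPJR. The same holds for FJR.*
2. *Under Gap-ETH, there is no function $f$ for which an algorithm running in time $f(r)\,|\mathcal E|^{o(r)}$ always finds an $r$-BJR outcome of cost at most $1.04B$.*

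We reduce from the following problem.

> **MaxCoverage.** Given a family of subsets of a $\nu$-element universe and an integer $q$, with the promise that some $q$ sets of the family cover the universe, find at most $q$ sets covering as many elements as possible.

For every constant $\xi>0$, it is **NP**-hard to cover a $1-1/e+\xi$ fraction of the universe [5]. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), this also cannot be done in time $f(q)\,I^{o(q)}$ for any function $f$, where $I$ is the input size [11].

As in [2], *selfish* alternatives tie up the money of voters who are not otherwise served. An outcome can then only be cheap if the sets it selects overlap unusually little. The accounting resembles Guha and Khuller's lower bound for facility location [7].

*Proof (Theorem 3).* Create one *element voter* per element and $\nu$ *global voters*, so that $B=n=2\nu$. Let $M=1000\nu$. There are three kinds of alternatives, and all unspecified utilities are $0$.

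- Each set yields an alternative of cost $1.9\nu/q$. It gives utility $M$ to every global voter and $qM$ to the voters of its elements.
- Each element voter has a selfish alternative of cost $1$, which gives her utility $1$.
- One alternative $c^*$ of cost $\nu$ gives utility $0.9qM$ to every global voter.

Multiplying the costs and the budget by $10q$ makes all numbers polynomially bounded integers. We work with the unscaled costs.

Let $W$ have cost at most $2.08\nu$ and satisfy FPJR or $(q+1)$-BJR. We show how to obtain from $W$ at most $q$ sets that cover a $1-0.99/e$ fraction of the universe. This proves both statements.

Suppose $W$ contains $xq$ sets, and these leave a fraction $y$ of the elements uncovered. The voter of an uncovered element can afford her selfish alternative, so under either axiom it belongs to $W$.

*Case 1: $c^*\in W$.* The cost bound gives $1.9x+y\le1.08$, and in particular $x<1$. We claim that $y<0.9$.

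Otherwise, $x<0.095$. Let $S$ consist of the global voters and the voters of uncovered elements, and let $T$ be a cover by $q$ sets. Then $|S|\ge1.9\nu=\mathrm{cost}(T)$. Let the global voters form one bloc, and group the other members of $S$ by a set of $T$ that contains their element. This gives at most $q+1$ blocs, each with $\alpha_{S_j}(T)\ge qM$. However,
$$\max_{i\in S}u_i(W)\le\sum_{c\in W}\max_{i\in S}u_i(c)\le xqM+0.9qM+\nu<qM.$$
This violates both axioms, which proves the claim.

The function $(1.08-1.9x)e^x$ is decreasing for $x\ge0$. Distinguishing $x\le0.095$ from $x>0.095$, we get $ye^x\le0.9e^{0.095}<0.99$.

*Case 2: $c^*\notin W$.* The global voters can afford $c^*$, so under either axiom $x\ge0.9$. The cost bound gives $y\le2.08-1.9x$. Since $(2.08-1.9x)e^x$ is decreasing for $x\ge0.9$, we get $ye^x\le0.37e^{0.9}<0.99$.

If $x\le1$ in either case, greedily add up to $(1-x)q$ further sets. By the promise, each covers at least a $1/q$ fraction of the remaining elements. The uncovered fraction becomes at most $ye^{x-1}<0.99/e$.

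If $x>1$, we are in Case 2. Assign each covered element to one selected set containing it, and keep the $q$ sets with the most assigned elements. They cover a fraction of at least
$$\frac{1-y}{x}\ge\frac{1.9x-1.08}{x}\ge0.82>1-\frac{0.99}{e}.$$
∎

## 5 FJR with Twice the Budget

Although slight overspending does not make FJR tractable, a constant factor does. It suffices to run the auction with a larger allowance. The argument is close to Neoh and Teh's proof of FJR up to one alternative [12]. The additional money pays for the purchase that takes a voter past the threshold.

**Theorem 4.** *For every PB instance with additive utilities and rational $\varepsilon\in(0,1]$, an FJR outcome of cost at most $(2+\varepsilon)B$ can be found in time polynomial in $|\mathcal E|$ and $1/\varepsilon$.*

*Proof.* Run the auction with $\delta=1/\lceil10/\varepsilon\rceil$ and $\eta=1/(1-\delta)$. By Lemma 1, its output $A$ costs at most $2n/(1-\delta)\le(2+\varepsilon)B$.

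Suppose $S$ can afford $T$ and $\beta=\min_{i\in S}u_i(T)>\max_{i\in S}u_i(A)$. For each $i\in S$, apply Lemma 2 to the coalition $\{i\}$ and $\alpha(c)=\beta\,u_i(c)/u_i(T)$. This gives $\sum_{c\in T}p_i^{h(c)}(c)\ge1$. The rounds $h(c)$ are the same for all these voters, because $\beta$ is. As $T$ is nonempty, (1) yields
$$|S|\le\sum_{c\in T}\sum_{i\in S}p_i^{h(c)}(c)<\mathrm{cost}(T),$$
a contradiction. ∎

## 6 The Limitations of Sequential Voting Rules

We use the model of Baharav et al. [2], without a bound on the size of the outcome. A rule is *sequential with lookahead $\ell$* if, in each step, it takes the option with the highest score. An option is either to add an unselected alternative or to stop. Its score is the maximum, over all sets of at most $\ell$ further unselected alternatives, of a fixed function. This function sees only the option, the sequence selected so far, and the instance restricted to the alternatives involved. Ties are broken by an instance-independent order, and identical alternatives are interchangeable.

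In the example that Baharav et al. use against such rules, one extra seat suffices to restore EJR. By changing its parameters, we obtain a barrier that survives overspending.

**Theorem 5.** *Suppose a sequential rule with lookahead $\ell$ satisfies EJR in all committee elections with additive utilities. Then for every even $k\ge2\ell+4$, there is an election with committee size $k$ in which it selects at least $3k/2-\ell-1$ alternatives.*

*Proof.* Take $k$ voters. Each voter $i$ has a selfish alternative $c_i$, which gives utility $k$ to her and $0$ to all others. A common alternative $d$ gives utility $2$ to everyone. Instance $\mathcal E_1$ has all $c_i$ and $k/2-1$ copies of $d$. Instance $\mathcal E_2$ has all $c_i$ and $k$ copies of $d$.

In $\mathcal E_2$, the whole electorate can afford all copies of $d$, so some voter must receive utility $2k$. Hence the rule selects at least $k/2$ copies. As long as at most $k/2-\ell-2$ copies have been selected, at least $\ell+1$ remain in each instance. During this time the options have the same scores in both instances, so the two runs agree. Thus the rule selects at least $k/2-\ell-1$ copies in $\mathcal E_1$.

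In $\mathcal E_1$, all copies of $d$ together give utility only $k-2$. Since voter $i$ can afford $c_i$, the rule must also select all $k$ selfish alternatives. ∎

## 7 Discussion

The hardness of EJR for additive utilities depends on treating the budget as exact. Any fixed percentage of slack removes it, for arbitrary utilities and costs, and even for alliances of a constant number of cohesive groups. The hardness of FJR with general costs and the barrier for sequential rules both survive slight overspending.

We have not determined the least budget factor that makes FJR tractable. Our results place the threshold between $1.04$ and $2$, and the lower bound uses unequal costs. We also do not know the optimal exponent in Theorem 1. Under Gap-ETH it must be at least linear in $r$ for small $\varepsilon$, while ours is quadratic. Finally, the enumeration in Lemma 4 is too slow for real elections. It would be valuable to find a practical rule that satisfies EJR with a budget factor below $3/2$. By Theorem 5, such a rule cannot be sequential with bounded lookahead.

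## Appendix A: Proof of Theorem 2

Given a committee election with size $k$, form the disjoint union of $b$ copies, with committee size $bk$. Voters have utility $0$ for the alternatives of other copies. The quota $n/k$ is unchanged, so an $r$-BJR outcome of the union restricts to an $r$-BJR outcome of every copy. If the outcome has fewer than $bk+b$ alternatives, one of these restrictions has at most $k$.

*Part 1.* Let $b=k^{\lceil1/\lambda\rceil}+1$. Then $(bk)^{1-\lambda}<b$, so the assumed algorithm would find an EJR committee of size at most $k$ in polynomial time. This is **NP**-hard by [3, Thm. 4.6], whose model is a special case of committee elections with additive utilities.

*Part 2.* From $k$ we can compute a number $b$ with $g(bk)<b$. The assumed algorithm would therefore find a $2$-BJR committee of size at most $k$ in time $f(k)\,|\mathcal E|^{O(1)}$, for some computable $f$. We show that this solves the following problem, which is $\mathbf{W[1]}$-hard with parameter $p$ [4]. The construction adapts the two-voter reduction in [2].

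> **SizedSubsetSum.** Given nonnegative integers $x_1,\dots,x_\nu$, $Z$, and $p$, are there $p$ distinct indices whose numbers sum to $Z$?

We may assume that $p$ is odd. Otherwise, add a number larger than $Z+\sum_jx_j$, increase $Z$ by that number, and increase $p$ by one. Let $k=p+1$, $z_0=1$, $z_j=kx_j$ for $j\ge1$, and $Z'=kZ+1$. Reducing modulo $k$ shows that the answer is yes exactly if $k$ of the numbers $z_0,\dots,z_\nu$ sum to $Z'$.

Let $y_j=(k+1)(kz_j-Z')$ and $v=k+1+\sum_j|y_j|$. There are two voters, and the committee size is $k$. Each voter has $k/2$ selfish alternatives, worth $2v$ to her and $0$ to the other voter. For each $j\in\{0,\dots,\nu\}$, there is a *number alternative* worth $v+1+y_j$ to voter 1 and $v+1-y_j$ to voter 2.

Let $W$ satisfy $2$-BJR with $|W|\le k$. Suppose it contains $w_i$ selfish alternatives of voter $i$ and $w$ number alternatives, whose values $y_j$ sum to $Y$. Each voter can afford all her selfish alternatives, so
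$$(2w_1+w)v+w+Y\ge kv\qquad\text{and}\qquad(2w_2+w)v+w-Y\ge kv.$$
Since $|w\pm Y|<v$, we get $2w_i+w\ge k$ for both voters. As $w_1+w_2+w\le k$, both of these are equalities, and hence $|Y|\le w\le k$. Because $Y$ is a multiple of $k+1$, it follows that $Y=0$. So $k\sum z_j=wZ'$, where the sum runs over the selected number alternatives. Since $Z'\equiv1\pmod k$, we conclude that $w\in\{0,k\}$.

If $w=k$, the selected numbers sum to $Z'$, and the answer is yes. If $w=0$, both voters have utility $kv$. A solution would give both of them utility $kv+k$, and so would be an unmet $2$-bloc claim. Hence the answer is no. ∎
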